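# ADMM for MPC with input nonlinearity: global optimality at horizon-independent rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the Alternating Direction Method of Multipliers (ADMM) iteration of East and Cannon for Model Predictive Control (MPC) with state and input constraints and a nonlinear input map. Their theorem asserts that the residuals vanish for all penalty parameters. We disprove this assertion and establish global results for the same, unmodified iteration. Under a Slater condition the iterates are bounded at every stage, uniformly in the horizon, for all penalties and all continuous input maps. If the stage Hamiltonians grow quadratically and the input penalty is below their growth constant, the iteration converges from any initial point to the global minimum. This threshold is sharp, and the growth condition holds for almost every problem with zero duality gap. Under uniform detectability and constraint regularity, convergence is linear in the maximum norm at a rate independent of the horizon. When there is a duality gap, the persistent error decays exponentially with distance from the stages at which growth fails.

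## I. INTRODUCTION

An MPC controller solves a constrained optimal control problem at each sampling instant. If the model is nonlinear, this problem can have exponentially many local minima. For real-time use it is therefore important to know which solution an algorithm finds, and how its iteration count grows with the prediction horizon.

ADMM [2] is attractive here because its steps separate over time. Nonconvex analyses usually require a large penalty and a smooth block of variables, for both linear [3], [4] and nonlinear [5], [6] equality constraints. Bounds on all variables are handled by proximal smoothing in [7]. Lin et al. [8] recently treated two nonsmooth blocks with a large fixed penalty, under prox-regularity and subtransversality. These results give stationary points. Global optimality is known for convex formulations [9], [10], and averaged iterates are controlled in [11] under restricted strong convexity. Horizon-independent rates for nonlinear optimal control have been obtained near a solution for Schwarz methods [13], using decay of sensitivity [14].

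This paper is motivated by the algorithm that East and Cannon [1] proposed for energy management in plug-in hybrid electric vehicles (PHEVs). Theorem 1 of [1] states that, under Slater's condition, the iterates are bounded and the residuals tend to zero. Step i) of its proof drops a quadratic term that matters for nonlinear input maps, as does a preprint version of [12]. Step ii) presumes that there is no duality gap. We show that the theorem fails, and replace it with results that are global in both the initial point and the minimum, and uniform in the horizon. To our knowledge these are the first such guarantees for ADMM with nonlinear dynamics and state and input constraints.

Several ingredients are borrowed. The Lyapunov function is adapted from [1], [2], and convex three-block iterations with the present structure are covered by [15]. Our penalty condition resembles the step-size condition of alternating minimization [16]. Slater's condition is used to bound dual subgradient iterates in [17]. Decay of banded inverses is due to [18], and exponential weights go back at least to [19].

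Section II defines the problem. Section III gives the algorithm and summarises the results. Section IV applies them to PHEV control, and Section V concludes. The theorems are stated in full and proved in the appendix.

## II. PROBLEM DEFINITION

We consider the problem

$$
\begin{aligned}
J^*=\min_{x,u}\quad & f(x)+g(u)=\sum_{k=1}^N\bigl(f_k(x_k)+g_k(u_k)\bigr)\\
\text{subject to}\quad & x_k=A_kx_{k-1}+b_k(u_k),\quad x_k\in X_k,\quad u_k\in U_k .
\end{aligned}\tag{1}
$$

The sets $U_k$ are compact and the sets $X_k\subset\mathbb R^n$ are compact and convex. Their products are $U$ and $X$. The functions $f_k,g_k,b_k$ are continuous, and only $f_k$ is assumed convex. This includes the problems of [1]. We take $x_0=0$, since $A_1x_0$ can be added to $b_1$.

We write $|\cdot|$ for the Euclidean norm of one block, $\|\cdot\|$ for that of a stacked vector, and $\|\cdot\|_\infty$ for the largest block norm.

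*Equality constraints:* Let $(Ex)_k=x_k-A_kx_{k-1}$ and $\Psi=E^{-1}$. The dynamics are then $x=\Psi b(u)$.

*Inequality constraints:* Let $\hat f_k$ equal $f_k$ on $X_k$ and $+\infty$ elsewhere.

*Relaxed problem:* Let $\mathcal W_k=\operatorname{conv}b_k(U_k)$, with product $\mathcal W$. For $w\in\mathcal W_k$ define

$$
\hat g_k(w)=\min\Bigl\{\sum_m\lambda_mg_k(u_{(m)}):\ \sum_m\lambda_mb_k(u_{(m)})=w\Bigr\},
$$

where the minimum is over finite convex combinations of points $u_{(m)}\in U_k$. It is attained by compactness. Let $J^R\le J^*$ be the minimum of $f(x)+\sum_k\hat g_k(w_k)$ over $x\in X$ and $w\in\mathcal W$ with $Ex=w$. The duality gap is $J^*-J^R$.

A *relaxed saddle point* is a triple $(w^\dagger,x^\dagger,p^\dagger)$ such that $Ex^\dagger=w^\dagger$ and the functions

$$
\begin{aligned}
H_k(u)&=g_k(u)-\hat g_k(w_k^\dagger)+\langle p_k^\dagger,\,b_k(u)-w_k^\dagger\rangle,\\
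F_k(x)&=f_k(x)-f_k(x_k^\dagger)-\langle (E^\top p^\dagger)_k,\,x-x_k^\dagger\rangle
\end{aligned}
$$

are nonnegative on $U_k$ and $X_k$, with $w^\dagger\in\mathcal W$ and $x^\dagger\in X$. Then $(w^\dagger,x^\dagger)$ solves the relaxed problem. The function $H_k$ is the stage Hamiltonian less its minimum, and it vanishes at every input used in an optimal combination for $w_k^\dagger$. Summation gives

$$
f(x)+g(u)-J^R=\sum_k\bigl(H_k(u_k)+F_k(x_k)\bigr)-\langle p^\dagger,b(u)-Ex\rangle .\tag{2}
$$

## III. ADMM ALGORITHM

With penalties $\rho_1,\rho_2>0$ and $w^j=b(u^j)$, the iteration of [1] is

$$
\begin{aligned}
u_k^{j}&\in\arg\min_{u\in U_k}\ g_k(u)+\tfrac{\rho_1}{2}|b_k(u)-v_k^{j-1}+y_k^{j-1}|^2,\\
v^{j}&=\arg\min_v\ \tfrac{\rho_1}{2}\|w^{j}-v+y^{j-1}\|^2+\tfrac{\rho_2}{2}\|\Psi v-x^{j-1}+z^{j-1}\|^2,\\
x_k^{j}&=\arg\min_{x\in X_k}\ f_k(x)+\tfrac{\rho_2}{2}|(\Psi v^{j})_k-x+z_k^{j-1}|^2,\\
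y^{j}&=y^{j-1}+w^{j}-v^{j},\qquad z^{j}=z^{j-1}+\Psi v^{j}-x^{j}.
\end{aligned}\tag{3}
$$

Any global minimizer may be chosen in the first line. The second line is a block tridiagonal system in $\Psi v$, so the work per iteration is linear in $N$.

Write $\Delta a^j=a^j-a^{j-1}$. The residuals of [1] are $r^j=(\Delta y^j,\Delta z^j)$ and, for differentiable $b$, $s^j=\rho_1\partial b(u^j)^\top\Delta v^j$.

Fix a relaxed saddle point and a number $\mu>\rho_1$. Call stage $k$ *regular* if

$$
H_k(u)\ge\tfrac{\mu}{2}|b_k(u)-w_k^\dagger|^2\qquad\text{for all }u\in U_k.\tag{4}
$$

This allows $H_k$ to have other local minima. Let $K$ be the set of stages that are not regular, and let $\ell_k$ be the distance from $k$ to $K$, with $\ell_k=\infty$ if $K=\emptyset$. We measure the error at stage $k$ by

$$
e_k^j=|w_k^j-w_k^\dagger|^2+|r_k^j|^2+|\Delta v_k^j|^2 .
$$

The appendix proves the following under a Slater condition. The constants $C$ and $\theta<1$ depend on stagewise bounds and on the constants in the assumptions, but not otherwise on $N$.

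1. For all penalties, every block of every iterate is bounded by $C$ (Theorem 1).
2. The mean of $\sum_ke_k^j$ over $T$ iterations is at most $C(N/T+|K|)$. If $K=\emptyset$, the iteration converges to the global minimum of (1) (Theorem 2a).
3. With detectability, the mean of $e_k^j$ at each stage is at most $C(T^{-1/2}+(1+\ell_k)^{-1})$ (Theorem 2b).
4. With smoothness and regularity as well, $e_k^j\le C(\theta^j+\theta^{\ell_k})$ for all $j$ and $k$ (Theorem 2c).

Theorem 3 shows that the threshold $\rho_1<\mu$ is sharp, and that the growth condition is generically necessary for convergence at small penalties. It also gives a counterexample to Theorem 1 of [1] that applies for all penalties and all initial points.

## IV. APPLICATION TO PHEV SUPERVISORY CONTROL

In the model of [1], $x_k\in[\underline x_k,\overline x_k]$ is the battery charge, $u_k$ is the engine power, $U_k$ is an interval and $d_k$ is the power demand. Here $A_k=1$, $f=0$ and

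$$
\begin{aligned}
g_k(u)&=\alpha_{2,k}u^2+\alpha_{1,k}u+\alpha_{0,k},\\
b_k(u)&=-\beta_{2,k}(d_k-u)^2-\beta_{1,k}(d_k-u)-\beta_{0,k},\qquad\beta_{2,k}\ge0 .
\end{aligned}
$$

We suppose that Slater's condition holds.

### A. Choice of $\rho$

The condition for global optimality in [1] cannot be checked in advance. The following test takes $O(N)$ operations and does not require $g_k$ or $b_k$ to be monotone.

Choose $P\ge0$ with $m_k=\alpha_{2,k}-P\beta_{2,k}>0$ for all $k$. Let $u_k(P)$ minimize $g_k+Pb_k$ on $U_k$, and let $L_k>0$ bound $|b_k'|$ there. Define

$$
\zeta_0=0,\qquad \zeta_k=\max\{\underline x_k,\ \zeta_{k-1}+b_k(u_k(P))\}.
$$

**Proposition 1.** *If $\zeta_k<\overline x_k$ for all $k$, then (4) holds at every stage with $\mu=\min_k2m_k/L_k^2$. Hence (3) converges to the global minimum for every $\rho_1<\mu$, every $\rho_2$ and every initial point.*

*Proof:* With $p^\dagger_{N+1}=0$, the difference $p_k^\dagger-p_{k+1}^\dagger$ is normal to $X_k$ at $x_k^\dagger$. Suppose that $k_1,\dots,k_2$ is a maximal run of stages with $p_k^\dagger>P$. Then $x_{k_2}^\dagger=\overline x_{k_2}$. Also, either $k_1=1$ or $x^\dagger_{k_1-1}=\underline x_{k_1-1}$, so $x^\dagger_{k_1-1}\le\zeta_{k_1-1}$.

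Raising the coefficient of $b_k$ cannot raise the value of $b_k$ at a minimizer. Thus $w_k^\dagger\le b_k(u_k(P))$ along the run, which gives $x_{k_2}^\dagger\le\zeta_{k_2}<\overline x_{k_2}$, a contradiction.

Therefore $p_k^\dagger\le P$ and $H_k''\ge2m_k$ for all $k$. The minimizer $u_k^\dagger$ of $H_k$ is unique, so $b_k(u_k^\dagger)=w_k^\dagger$, and $H_k(u)\ge m_k|u-u_k^\dagger|^2$ implies (4). Theorem 2a now applies. ∎

For $P=0$, the test asks that running the engine at its cheapest point, while holding the charge above its lower bound, never fills the battery.

### B. Dependence of computation on horizon length

Suppose that some feasible trajectory keeps each $b_k(u_k)$ at least $\delta$ from both ends of the interval $b_k(U_k)$. Then Assumption 1 holds with this $\delta$. If the test is passed, Theorem 2a shows that the root mean square residual per stage falls below $\epsilon$ within $C\epsilon^{-2}$ iterations, whatever the horizon.

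The stagewise rates of Theorem 2b and 2c require detectability. This holds uniformly in $N$ if the cost penalises deviations of charge quadratically, but not for the pure integrator with $f=0$.

## V. CONCLUSIONS

For almost every problem of the form (1), the duality gap decides the behaviour of ADMM at small input penalties. With no gap, the iteration reaches the global minimum from every initial point. Under uniform regularity it then needs $O(\log(1/\epsilon))$ iterations for accuracy $\epsilon$ at every stage, independently of the horizon. With a gap it cannot converge, but it stays bounded and its persistent error is localised near $K$. We have not bounded the size of $K$, and exact convergence in the presence of a gap requires larger penalties and further assumptions, such as those of [8].

## APPENDIX

Let $M$ bound $\|A_k\|$, the values of $|b_k|,|g_k|,|f_k|$, the elements of $X_k$, and the blocks of $(v^0,x^0,y^0,z^0)$. The symbol $C$ denotes constants that may change from line to line. They depend only on $M,\rho_1,\rho_2$ and on those of $\delta,\mu,\kappa,\eta$ that occur in the hypotheses in force.

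### A. Optimality

**Assumption 1.** There is $\delta>0$ such that every $\xi$ with $\|\xi\|_\infty\le\delta$ equals $Ex-w$ for some $x\in X$ and $w\in\mathcal W$.

This is assumed throughout. It follows from Slater's condition in [1]: take $w=b(u)$ and $x=\Psi(w+\xi)$ with $u$ strictly feasible. For uniformly exponentially stable dynamics and a fixed margin in the state constraints, $\delta$ is independent of $N$.

For a stage $k$ and $\alpha\in(0,1]$, let $\omega_i=(1+\alpha)^{-|i-k|}$ and $\Omega=\operatorname{diag}(\omega_iI)$. Then $\sum_i\omega_i\le1+2/\alpha$ and $|\omega_i-\omega_{i+1}|\le\alpha\min\{\omega_i,\omega_{i+1}\}$. Block $i$ of $(E^\top\Omega-\Omega E^\top)q$ is $(\omega_i-\omega_{i+1})A_{i+1}^\top q_{i+1}$, or zero if $i=N$. Hence

$$
|\langle\Omega q,E\zeta\rangle-\langle\Omega E^\top q,\zeta\rangle|\le\alpha M\|\zeta\|_\infty\sum_i\omega_i|q_i| .\tag{5}
$$

**Lemma 1.** *Let $\alpha\le\min\{1,\delta/(4M^2)\}$, $w\in\mathcal W$ and $x\in X$. Suppose that*

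$$
\langle q_i,w_i-w_i'\rangle\le\beta,\qquad\langle(E^\top q)_i,x_i'-x_i\rangle\le\beta
$$

*for all $i$, $w'\in\mathcal W$ and $x'\in X$. Then*

$$
\langle\Omega q,w-Ex\rangle\le\sum_i\omega_i\bigl(2\beta-\tfrac\delta2|q_i|\bigr).
$$

*Proof:* Let $\xi_i=\delta q_i/|q_i|$, with $\xi_i=0$ if $q_i=0$, and write $\xi=Ex'-w'$ by Assumption 1. Then

$$
w-Ex=(w-w')+E(x'-x)-\xi .
$$

Take the inner product with $\Omega q$ and apply (5) to the middle term, using $\|x'-x\|_\infty\le2M$. ∎

**Lemma 2.** *A relaxed saddle point exists, and every such point has $\|p^\dagger\|_\infty\le C$.*

*Proof:* The value of the relaxed problem with constraint $Ex-w=\xi$ is convex in $\xi$ and finite near zero. It therefore has a subgradient $p^\dagger$ at zero. Any relaxed solution minimizes $f(x)+\sum_k\hat g_k(w_k)+\langle p^\dagger,w-Ex\rangle$ on $\mathcal W\times X$, which gives $H_k\ge0$ and $F_k\ge0$.

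At any relaxed saddle point, Lemma 1 applies with $q=p^\dagger$ and $\beta=2M$. Since $w^\dagger=Ex^\dagger$, it yields $|p_k^\dagger|\le(8M/\delta)(1+2/\alpha)$. ∎

For $j\ge1$, the three minimizations in (3) give

$$
g_k(u_k^j)-g_k(u)\le\rho_1\langle y_k^j+\Delta v_k^j,\,b_k(u)-w_k^j\rangle+\tfrac{\rho_1}{2}|b_k(u)-w_k^j|^2\quad(u\in U_k),\tag{6}
$$

$$
\rho_1E^\top y^j=\rho_2(z^j+\Delta x^j),\tag{7}
$$

$$
\rho_2z_k^j\in\partial\hat f_k(x_k^j).\tag{8}
$$

The last term of (6) is the one omitted in [1].

### B. Convergence

**Theorem 1.** *For all $\rho_1,\rho_2>0$ and all $j$, the vectors $v^j,x^j,y^j,z^j$ are bounded by $C$ in the norm $\|\cdot\|_\infty$.*

*Proof:* There are three steps.

i) *The increments are bounded.* Let $G=I/\rho_1+EE^\top/\rho_2$. This matrix is block tridiagonal, with spectrum in $[1/\rho_1,\lambda]$ for $\lambda=1/\rho_1+(1+M)^2/\rho_2$. In the series $G^{-1}=\lambda^{-1}\sum_m(I-G/\lambda)^m$, the $m$th power has at most $2m+1$ nonzero blocks per row. Each has norm at most $(1-1/(\lambda\rho_1))^m$. Hence $\|G^{-1}\|_\infty\le C$, as in [18].

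Define $q^j=G^{-1}(y^j+Ez^j)$. The multiplier updates and (7) give

$$
G\Delta q^j=w^j-Ex^j,\qquad\rho_1y^j-q^j=G^{-1}E\Delta x^j\qquad(j\ge1).
$$

The blocks of $w^j$, $x^j$ and the initial point are bounded by $M$. It follows in turn that

$$
\Delta q^j,\quad\rho_1y^j-q^j,\quad\Delta y^j,\quad v^j=w^j-\Delta y^j,\quad\rho_2z^j-E^\top q^j
$$

are bounded by $C$ in $\|\cdot\|_\infty$. It remains to bound $q^j$.

ii) *A weighted norm of $q^j$ decreases when $q^j$ is large.* By i), (6) and (8), the hypotheses of Lemma 1 hold for $(q^j,w^j,x^j)$ with $\beta=C$. For weights centred at $k$, let

$$
S_k(q)=\sum_i\omega_i\bigl(|q_i|^2/\rho_1+|(E^\top q)_i|^2/\rho_2\bigr).
$$

Use convexity of $S_k$, then (5) with $\zeta=E^\top\Delta q^j$, and then Lemma 1:

$$
\begin{aligned}
S_k(q^j)-S_k(q^{j-1})&\le2\langle\Omega q^j,G\Delta q^j\rangle+C\alpha\sum_i\omega_i|q_i^j|\\
&\le\sum_i\omega_i\bigl(C-(\delta-C\alpha)|q_i^j|\bigr).
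\end{aligned}
$$

These constants do not depend on $\alpha$. Fix $\alpha$ as in Lemma 1 with $C\alpha\le\delta/2$.

iii) *The bound closes.* If $S_k$ increases at step $j$, then ii) gives $\sum_i\omega_i|q_i^j|\le C$. In that case

$$
S_k(q^j)\le C\sum_i\omega_i|q_i^j|^2\le C\|q^j\|_\infty .
$$

Let $Y=\max_{j\le T}\|q^j\|_\infty$. Since $S_k(q^0)\le C$, induction gives $S_k(q^j)\le C(1+Y)$ for all $k$ and $j\le T$. But $|q_k^j|^2\le\rho_1S_k(q^j)$, so $Y^2\le C(1+Y)$. Thus $Y\le C$ for every $T$. ∎

Set $v^\dagger=w^\dagger$, $y^\dagger=p^\dagger/\rho_1$ and $z^\dagger=E^\top p^\dagger/\rho_2$. A tilde denotes the difference between an iterate and its daggered value. Define

$$
\begin{aligned}
V_k^j&=\rho_1\bigl(|\tilde y_k^j|^2+|\tilde v_k^j|^2\bigr)+\rho_2\bigl(|\tilde z_k^j|^2+|\tilde x_k^j|^2\bigr),\\
W_k^j&=H_k(u_k^j)+F_k(x_k^j)+|\tilde w_k^j|^2+|\Delta y_k^j+\Delta v_k^j|^2+|\Delta z_k^j+\Delta x_k^j|^2,\\
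t^j&=\Psi\tilde v^j=\tilde x^j+\Delta z^j,\qquad\phi_k^j=2\rho_1\langle\tilde y_k^j,A_kt_{k-1}^j\rangle,
\end{aligned}
$$

with $\phi_1^j=\phi_{N+1}^j=0$. By Theorem 1 and Lemma 2, these quantities are bounded by $C$ at each stage. The next lemma balances $V$ stage by stage, with $\phi$ describing the exchange between neighbouring stages.

**Lemma 3.** *Let $D=\max_k\operatorname{diam}b_k(U_k)$. Let $\sigma_k^j=|\tilde w_k^j|^2$ for $k\notin K$, and $\sigma_k^j=D^2$ for $k\in K$. At each iteration $j\ge1$,*

$$
\Delta V_k+2H_k+2F_k+\rho_1|\Delta y_k+\Delta v_k|^2+\rho_2|\Delta z_k+\Delta x_k|^2\le\rho_1\sigma_k+\phi_k-\phi_{k+1}.\tag{9}
$$

*Consequently there is $\gamma>0$, depending only on $\rho_1,\rho_2,\mu$, such that*

$$
V_k^j-V_k^{j-1}+\gamma W_k^j\le\phi_k^j-\phi_{k+1}^j+C\,\mathbf 1_{k\in K}.\tag{10}
$$

*Proof:* Average (6) over an optimal combination for $w_k^\dagger$. At a regular stage, (4) shows that every input in this combination has $b_k(u)=w_k^\dagger$. Since $\tilde w=\tilde v+\Delta y$, we obtain

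$$
2H_k\le-2\rho_1\langle\tilde y_k+\Delta v_k,\tilde v_k+\Delta y_k\rangle+\rho_1\sigma_k .
$$

From (8), $2F_k\le2\rho_2\langle\tilde z_k,\tilde x_k\rangle$. Apply the identity

$$
2\langle a+\Delta c,\,c+\Delta a\rangle=2\langle a,c\rangle+\Delta(|a|^2+|c|^2)+|\Delta a+\Delta c|^2
$$

to $(\tilde y_k,\tilde v_k)$ and to $(\tilde z_k,\tilde x_k)$. The left side of (9) is then at most

$$
\rho_1\sigma_k-2\rho_1\langle\tilde y_k,\tilde v_k\rangle+2\rho_2\langle\tilde z_k+\Delta x_k,t_k\rangle .
$$

Substituting $\tilde v=Et$ and (7) reduces the last two terms to $\phi_k-\phi_{k+1}$. This proves (9). For $k\notin K$, (4) gives

$$
2H_k-\rho_1|\tilde w_k|^2\ge(1-\rho_1/\mu)\bigl(H_k+\tfrac\mu2|\tilde w_k|^2\bigr),
$$

while $|\tilde w_k|\le D\le2M$ for $k\in K$. This proves (10). ∎

The stagewise rates use two further conditions, of the kind imposed in [13], [14].

**Assumption 2** (detectability). There are $\kappa>0$ and matrices $0\preceq Q_k\preceq I$ such that $f_k(x)-\frac12x^\top Q_kx$ is convex and

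$$
\|t\|^2\le\kappa\Bigl(\|Et\|^2+\sum_kt_k^\top Q_kt_k\Bigr)\qquad\text{for all }t.
$$

For fixed $N$ this always holds. It holds uniformly in $N$ if the dynamics are uniformly exponentially stable, or if the $f_k$ are uniformly strongly convex.

**Assumption 3** (regularity). The sets $U_k,X_k$ are boxes. The derivatives of $f_k,g_k,b_k$ are bounded by $M$ and are $M$-Lipschitz. For some $\eta>0$:

a) For $k\notin K$, $H_k(u)\ge\eta|u-u_k^\dagger|^2$ on $U_k$, where $u_k^\dagger$ minimizes $H_k$.

b) For all $p$,

$$
\sum_k\bigl(|B_k^\top p_k|^2+|\Pi_k(E^\top p)_k|^2\bigr)\ge\eta^2\|p\|^2 .
$$

Here $\Pi_k$ selects the coordinates of $x_k^\dagger$ that lie at least $\eta$ from their bounds. For $k\notin K$, $B_k$ consists of the columns of $\partial b_k(u_k^\dagger)$ for the coordinates of $u_k^\dagger$ that lie at least $\eta$ from their bounds. For $k\in K$, $B_k=I$. Condition b) is a quantitative form of linear independence of the active constraints.

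**Theorem 2.** *Let $0<\rho_1<\mu$ and $\rho_2>0$. For any initial point and all $T\ge1$, the following hold.*

*a) We have*

$$
\frac1T\sum_{j=1}^T\sum_{k=1}^Ne_k^j\le C\Bigl(\frac NT+|K|\Bigr).
$$

*If $K=\emptyset$, then $J^*=J^R$, the sum $\sum_kV_k^j$ is nonincreasing, and*

$$
r^j\to0,\qquad\Delta v^j\to0,\qquad x^j\to x^\dagger,\qquad f(x^j)+g(u^j)\to J^* .
$$

*Every cluster point of $u^j$ is then a global minimizer of (1), and $s^j\to0$ if $b$ is continuously differentiable.*

*b) Under Assumption 2, every stage satisfies*

$$
\frac1T\sum_{j=1}^Te_k^j\le C\Bigl(\frac1{\sqrt T}+\frac1{1+\ell_k}\Bigr).
$$

*c) Under Assumptions 2 and 3 there is $\theta\in(0,1)$, with the same dependence as $C$, such that*

$$
e_k^j+V_k^j\le C\bigl(\theta^j+\theta^{\ell_k}\bigr)\qquad\text{for all }j\ge1\text{ and all }k.
$$

*The same bound holds for $|u_k^j-u_k^\dagger|^2$ when $k\notin K$.*

*Proof:* For $j\ge2$, (8) and monotonicity of $\partial\hat f_k$ give $\langle\Delta z_k^j,\Delta x_k^j\rangle\ge0$. Also $\Delta y^j+\Delta v^j=w^j-v^{j-1}$. Hence, for $j\ge2$,

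$$
|\Delta x_k^j|^2+|\Delta z_k^j|^2\le W_k^j,\qquad|\tilde v_k^{j-1}|^2\le2W_k^j,\qquad e_k^j\le C(W_k^j+W_k^{j+1}).\tag{11}
$$

The remainder has five steps.

i) *Proof of a).* Sum (10) over $k$ and over $j\le T+1$. The terms $\phi$ cancel, leaving $\sum_j\sum_kW_k^j\le C(N+T|K|)$. With (11), this gives the stated bound.

Let $K=\emptyset$. Any minimizers $u_k^\dagger$ of $H_k$ satisfy $b(u^\dagger)=w^\dagger$ by (4). Thus $u^\dagger$ is feasible, and its cost is $J^R$ by (2). Summing (10) over $k$ shows that $\sum_kV_k^j$ is nonincreasing and that $W_k^j\to0$. The limits follow from (11), (2) and $\tilde x^j=\Psi\tilde v^j-\Delta z^j$. By continuity, cluster points are feasible and have cost $J^*$.

ii) *A localised inequality.* Take weights $\chi_i\in[0,1]$, and write $\chi a$ for the vector with blocks $\chi_ia_i$. Define

$$
V^j=\sum_i\chi_i^2V_i^j,\qquad W^j=\sum_i\chi_i^2W_i^j,\qquad\Gamma=\sum_{i\in K}\chi_i^2,
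$$

$$
Z^j=\sum_{i=2}^N(\chi_i-\chi_{i-1})^2\bigl(|\tilde y_i^j|^2+|t_{i-1}^j|^2\bigr).
$$

The constants in this step do not depend on $\chi$. Multiply (10) by $\chi_k^2$ and sum by parts. Since $\chi_i^2-\chi_{i-1}^2=2\chi_{i-1}(\chi_i-\chi_{i-1})+(\chi_i-\chi_{i-1})^2$, the Cauchy–Schwarz inequality gives

$$
V^j-V^{j-1}+\gamma W^j\le C\bigl(\|\chi t^j\|\sqrt{Z^j}+Z^j+\Gamma\bigr).\tag{12}
$$

Let $j\ge3$. We have $(E\chi t)_i=\chi_i\tilde v_i+(\chi_i-\chi_{i-1})A_it_{i-1}$, so (11) gives

$$
\|E\chi t^{j-1}\|^2\le C(W^j+Z^{j-1}).
$$

Next, $F_i\ge\frac12\tilde x_i^\top Q_i\tilde x_i$ and (11) give $(t_i^{j-1})^\top Q_it_i^{j-1}\le CW_i^{j-1}$. Apply Assumption 2 to $\chi t^{j-1}$, and use $t^j-t^{j-1}=\Delta x^j+\Delta z^j-\Delta z^{j-1}$. This yields

$$
\|\chi t^{j-1}\|^2+\|\chi t^j\|^2\le C(W^{j-1}+W^j+Z^{j-1}).\tag{13}
$$

By Young's inequality, the right side of (12) is at most $\frac\gamma4(W^{j-1}+W^j)+C(Z^{j-1}+Z^j+\Gamma)$. With $\Lambda^j=V^j+\frac\gamma2W^j$ we conclude that, for $j\ge3$,

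$$
\Lambda^j-\Lambda^{j-1}\le-\tfrac\gamma4(W^{j-1}+W^j)+C(Z^{j-1}+Z^j+\Gamma).\tag{14}
$$

iii) *Proof of b).* If $\ell_k=0$, boundedness suffices. Otherwise let

$$
L=\min\{\ell_k,\lceil\sqrt T\rceil\},\qquad\chi_i=\max\{0,1-|i-k|/L\}.
$$

Then $\Gamma=0$. The stagewise bounds of Theorem 1 give $Z^j\le C/L$ and $\Lambda^j\le CL$. Summing (14) over $3\le j\le T+1$ and using (11) gives $\sum_{j\le T}e_k^j\le C(L+T/L)$. This proves b).

iv) *A global error bound.* Let $\chi_i=(1+\alpha)^{-|i-k|}$, where $\alpha\in(0,1]$ will be chosen afresh. For $j\ge3$ put $R^j=W^{j-1}+W^j+Z^{j-1}+\Gamma$. We claim that

$$
\Lambda^{j-1}\le CR^j,\tag{15}
$$

with $C$ independent of $\alpha$. By (11) and (13), both $\|\chi\tilde v^{j-1}\|^2$ and $\|\chi\tilde x^{j-1}\|^2$ are at most $CR^j$. It remains to bound the multipliers.

Let $i\notin K$. If $|u_i^j-u_i^\dagger|<\eta$, the coordinates represented in $B_i$ are off their bounds at both points. In these coordinates the vectors

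$$
\nabla g_i(u_i^j)+\rho_1\partial b_i(u_i^j)^\top(y_i^{j-1}+w_i^j-v_i^{j-1}),\qquad\nabla g_i(u_i^\dagger)+\rho_1\partial b_i(u_i^\dagger)^\top y_i^\dagger
$$

both vanish. Subtracting them, and using Theorem 1 and Assumption 3a, gives

$$
|B_i^\top\tilde y_i^{j-1}|^2\le C\bigl(|u_i^j-u_i^\dagger|^2+|w_i^j-v_i^{j-1}|^2\bigr)\le CW_i^j .
$$

If $|u_i^j-u_i^\dagger|\ge\eta$, the same inequality holds because Theorem 1 bounds its left side. For $i\in K$ the left side is at most $C$.

The same two cases, applied to (8), give $|\Pi_i\tilde z_i^{j-1}|\le C|\tilde x_i^{j-1}|$. By (7) and (11),

$$
|\Pi_i(E^\top\tilde y^{j-1})_i|^2\le C\bigl(|\tilde x_i^{j-1}|^2+W_i^{j-1}\bigr).
$$

Moreover $\|E^\top\chi\tilde y^{j-1}-\chi E^\top\tilde y^{j-1}\|^2\le M^2Z^{j-1}$. Assumption 3b with $p=\chi\tilde y^{j-1}$ therefore gives $\|\chi\tilde y^{j-1}\|^2\le CR^j$. By (7), the same bound holds for $\chi\tilde z^{j-1}$. This proves (15).

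v) *Proof of c).* For these weights, $t^j=\tilde x^j+\Delta z^j$ and (11) give $Z^j\le C\alpha^2\Lambda^j$ for $j\ge2$. Combining this with (14) and (15),

$$
(1-C\alpha^2)\Lambda^j\le(1-c+C\alpha^2)\Lambda^{j-1}+C\Gamma\qquad(j\ge3),
$$

where $c\in(0,1)$ and $C$ are independent of $\alpha$. Fix $\alpha$ so small that $\Lambda^j\le\theta_0\Lambda^{j-1}+C\Gamma$ for some $\theta_0\in(0,1)$. Now $\Lambda^j\le C$ for $j\le2$, and $\Gamma\le C(1+\alpha)^{-2\ell_k}$. With $\theta=\max\{\theta_0,(1+\alpha)^{-2}\}$ we obtain

$$
\Lambda^j\le C(\theta^j+\theta^{\ell_k}).
$$

Since $\chi_k=1$, part c) follows from (11) and Assumption 3a. ∎

If the set $\{(b_k(u),\tau):u\in U_k,\ \tau\ge g_k(u)\}$ is convex, first order optimality gives (6) without its last term. Such a stage then needs (4) only for some $\mu>0$. In particular, Theorem 2 holds with $K=\emptyset$ and all penalties for constrained linear MPC with strongly convex input costs.

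When $K\neq\emptyset$, the errors in Theorem 2 are measured from the relaxed solution. By (2) and (4), any global minimizer $u^*$ satisfies $\sum_{k\notin K}|b_k(u_k^*)-w_k^\dagger|^2\le2(J^*-J^R)/\mu$.

### C. Necessity

**Theorem 3.**

*a) If $\rho_1ND^2<2(J^*-J^R)$, then $r^j\not\to0$ for every $\rho_2$ and every initial point.*

*b) Add $\langle c,b(u)\rangle+\frac a2\|b(u)\|^2$ to the cost. For Lebesgue almost every $(a,c)$, either $J^*>J^R$, or (4) holds at every stage for some relaxed saddle point and some $\mu>0$.*

*c) For every $N$ there is a problem with $2^N$ strict local minima that satisfies (4) at every stage with $\mu=2$, and Assumptions 1–3 with constants independent of $N$. For $\rho_1\ge2$, each of these minima is a fixed point of (3).*

*d) There is a problem satisfying the hypotheses of [1] for which no choice of $\rho_1,\rho_2$ and initial point gives both $r^j\to0$ and $s^j\to0$.*

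*Proof:* a) Summing (9) gives

$$
\frac1T\sum_{j\le T}\sum_k\bigl(H_k(u_k^j)+F_k(x_k^j)\bigr)\le\frac{\rho_1ND^2}{2}+\frac{CN}{T}.
$$

If $r^j\to0$, all cluster points are feasible. By (2), the inner sum then has lower limit at least $J^*-J^R$, a contradiction.

b) Write $\pi=(a,c)$, let $g^\pi$ be the perturbed input cost, and call $\pi$ *good* if the second alternative holds. Let $\mathcal S$ be the set of pairs $(\pi,b(u))$ for which there is $p$ such that

$$
u\in\arg\min_U\bigl(g^\pi+\langle p,b\rangle\bigr),\qquad(E^\top p)_k\in\partial\hat f_k\bigl((\Psi b(u))_k\bigr)\quad\text{for all }k .
$$

This is a continuous image of a closed set, so it is $\sigma$-compact. By (2), every $\pi$ with zero gap occurs in $\mathcal S$.

For $(\pi,w)\in\mathcal S$ and $\nu>0$, let $\pi'=\Theta_\nu(\pi,w)=(a+\nu,c-\nu w)$. Then

$$
g^{\pi'}=g^\pi+\tfrac\nu2\|b-w\|^2+\text{constant}.
$$

Thus $(\pi',w)\in\mathcal S$, and $\pi'$ is good with $\mu=\nu$. At $\pi'$, every feasible input $u'$ has cost at least $\frac\nu2\|b(u')-w\|^2$ above the optimum. Adding two such inequalities gives

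$$
\nu\|w_1-w_2\|\le(1+M\sqrt N)\|\pi_1'-\pi_2'\| .
$$

So $w$ is a Lipschitz function of $\pi'$ on $\mathcal Y_\nu=\Theta_\nu(\mathcal S)$.

The sets $\mathcal Y_\nu$ are $\sigma$-compact and decrease with $\nu$. Hence the sets $\mathcal R_\nu=\mathcal Y_\nu\setminus\bigcup_{\nu'>\nu}\mathcal Y_{\nu'}$ are Borel and pairwise disjoint. There are uncountably many, so we may fix $\nu$ such that $\mathcal R_\nu$ is null.

Suppose that $(\pi,w)\in\mathcal S$ and that $\pi$ is not good. Then $\Theta_\nu(\pi,w)\in\mathcal R_\nu$. Otherwise it would equal $\Theta_{\nu'}(\pi'',w'')$ with $\nu'>\nu$ and necessarily $w''=w$, making $\pi=\Theta_{\nu'-\nu}(\pi'',w)$ good. All such $\pi$ therefore lie in the image of $\mathcal R_\nu$ under the Lipschitz map $(a',c')\mapsto(a'-\nu,c'+\nu w(a',c'))$. This image is null.

c) Take $A_k=\frac12$, $b_k(u)=u^2$, $g_k(u)=3u$, $U_k=[0,1]$ and $X_k=[-1,3]$. Let $f_k(x)=-x$ for $k<N$, and $f_N(x)=-2x$. The state bounds are never active and the cost equals $\sum_k(3u_k-2u_k^2)$. Every $u\in\{0,1\}^N$ is therefore a strict local minimum.

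A relaxed saddle point is $w^\dagger=x^\dagger=0$, $p_k^\dagger=-2$, and

$$
H_k(u)=3u-2u^2\ge u^2\ge u^4 .
$$

The hypotheses hold with $\mu=2$, $\delta=\eta=\frac12$ and $\kappa=4$.

For $u\in\{0,1\}^N$, set $v=b(u)$, $x=\Psi v$, $y=y^\dagger$ and $z=z^\dagger$. The input step minimizes $H_k(u')+\frac{\rho_1}2(u'^2-v_k)^2$. If $v_k=0$, the minimizer is $0$. If $v_k=1$ and $\rho_1\ge2$, the objective exceeds its value at $u'=1$ by at least

$$
(1-u')(3u'-u'^2-u'^3)\ge0 .
$$

Thus $u$ is a minimizer, and it is unique if $\rho_1>2$. The other updates leave the point unchanged because (7) and (8) hold.

d) Take $N=2$, $A_k=1$, $f=0$ and

$$
\begin{aligned}
b_1(u)&=u^2,&g_1(u)&=u^3+6u^2-u,&U_1&=[-2,2],&X_1&=[\tfrac14,\tfrac94],\\
b_2(u)&=u,&g_2(u)&=10u,&U_2&=[0,1],&X_2&=[1,4].
\end{aligned}
$$

These functions are smooth and convex on their input sets, and $u=(1,\frac12)$ is strictly feasible.

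Suppose that $r^j\to0$ and $s^j\to0$. Feasible points have $\frac12\le|u_1|\le\frac32$, where $\partial b$ is invertible. Hence $\Delta v^j\to0$, and so $\Delta x^j\to0$. By Theorem 1 there is a cluster point. With $p=\rho_1y$, (6)–(8) show that at this point:

- $p_2$ is normal to $X_2$ at $x_2$, and $p_1-p_2$ is normal to $X_1$ at $x_1$;
- $u_k$ minimizes $g_k(u')+p_kb_k(u')+\frac{\rho_1}2(b_k(u')-b_k(u_k))^2$ on $U_k$.

Since $u_1$ is interior,

$$
p_1=-6-\frac{3u_1^2-1}{2u_1}\in(-8,-4).\tag{16}
$$

If $x_1>1$, then $1<x_2<4$ and $p_2=0$. This gives $p_1-p_2<0$, which forces $x_1=\frac14$, a contradiction.

If $x_1<1$, then $u_2>0$ and $p_2\le-10$. This gives $p_1-p_2>0$, which forces $x_1=\frac94$, again a contradiction.

Therefore $u_1=\pm1$. Since $b_1(1)=b_1(-1)$ and $g_1(1)=g_1(-1)$, both signs minimize the input step. Equation (16) then gives both $p_1=-7$ and $p_1=-5$, which is impossible. ∎

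The appendix of [1] analyses a variant of (3) in which $v$ and $x$ are updated jointly. That variant satisfies (6)–(8) with $\Delta x^j$ deleted from (7). The proof of d) applies to each of its bounded runs, so Theorem 1 of [1] fails for that variant too.

## REFERENCES

[1] S. East and M. Cannon. ADMM for MPC with state and input constraints, and input nonlinearity. arXiv:1807.10544, 2018.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 2011.

[3] Y. Wang, W. Yin and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.*, 2019.

[4] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 2020.

[5] E. Cohen, N. Hallak and M. Teboulle. A dynamic alternating direction of multipliers for nonconvex minimization with nonlinear functional equality constraints. *J. Optim. Theory Appl.*, 2022.

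[6] L. El Bourkhissi and I. Necoara. Convergence rates for an inexact linearized ADMM for nonsmooth nonconvex optimization with nonlinear equality constraints. arXiv:2503.01060, 2025.

[7] J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.*, 2020.

[8] H. Lin, J. Yang, S. Chen and S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

[9] Z. Xiong and Y. Xu. Alternating direction method of multipliers for nonlinear constrained convex problems and applications to distributed resource allocation and constrained machine learning. arXiv:2601.06977, 2026.

[10] S. East and M. Cannon. Energy management in plug-in hybrid electric vehicles: convex optimization algorithms for model predictive control. *IEEE Trans. Control Syst. Technol.*, 2020.

[11] R. F. Barber and E. Y. Sidky. Convergence for nonconvex ADMM, with applications to CT imaging. arXiv:2006.07278, 2020.

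[12] J. Wang and L. Zhao. Nonconvex generalization of ADMM for nonlinear equality constrained problems. arXiv:1705.03412, 2017.

[13] S. Na, S. Shin, M. Anitescu and V. M. Zavala. On the convergence of overlapping Schwarz decomposition for nonlinear optimal control. *IEEE Trans. Autom. Control*, 2022.

[14] S. Shin, M. Anitescu and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.*, 2022.

[15] C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, 2016.

[16] P. Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. *SIAM J. Control Optim.*, 1991.

[17] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.*, 2009.

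[18] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.

[19] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.*, 1973.
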